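\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\bnabla}{\boldsymbol{\nabla}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bWh}{\boldsymbol{W}\!_h}
\newcommand{\CP}{C_\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hdiv}{\boldsymbol{H}(\ddiv,\Omega)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trinorm}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Rank barriers for guaranteed a posteriori error bounds\\ in high dimensions}
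\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the guaranteed error bound of Dolgov and Vejchodsk\'y can suffer from the curse of dimensionality even if the finite element solution has rank one.
For infinitely many dimensions $d$ we construct reaction-diffusion problems, with a piecewise constant reaction coefficient and data of rank at most $d^2$, whose finite element solution on a suitable Cartesian grid has rank one and relative error at most $\varepsilon$.
The untruncated complementary solution certifies this accuracy.
However, every flux of Tensor Train (TT) rank up to $\varepsilon^2 2^{d/6}/\operatorname{poly}(d)$ gives an error bound larger than the norm of the solution.
A variant with a smaller exponent covers all orderings of the variables and all binary dimension trees.
We also find the worst-case price of a rank restriction.
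If the squared reaction coefficient has a sufficiently large rank $R$, the coefficient has contrast $\Lambda\le R^m$, and the flux rank may exceed the ranks of the source and of the approximate solution by a factor $R^m$, $m\ge3$, then the bound deteriorates by a factor of exact order $1+\Lambda/m$.
\end{abstract}

\section{Introduction}

We study error control for the reaction-diffusion problem
\begin{equation}
\label{eq:modpro}
-\Delta u+\kappa^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb{R}^d$ is a box, $d$ is large, and $\kappa=\kappa(x)$ is positive.
In high dimensions, a finite element approximation $u_h$ has to be stored in a compressed form, such as the Tensor Train (TT) format \cite{Ose}.
Its error can be bounded from above by the hypercircle method \cite{PraSyn,Rep,Vej}, in which every flux $\btau\in\Hdiv$ provides a guaranteed bound.

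Dolgov and Vejchodsk\'y \cite{DolVej} made this method applicable in high dimensions by solving the complementary problem for the flux in the TT format as well.
They observed a cost polynomial in $d$ for the Poisson equation and for the Henon--Heiles potential.
Since this cost was still much larger than the cost of the primal problem, they asked for cheaper flux reconstructions.
This leads to a question that does not depend on any solver: if the data and the finite element solution have low rank, does a useful flux of low rank exist?

Several results provide upper bounds on ranks.
Inverses of Laplace-like operators are approximated well by short sums of Kronecker products \cite{Gra}.
For more general operators, the convergence of a polynomial iteration can be balanced against the growth of ranks, see \cite{KreUsc} and, for nearest neighbour interactions, the recent paper \cite{GMSU}.
Adaptive low-rank solvers control the error through residuals, with constants depending on the conditioning of the operator \cite{BacDah}.
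The closest negative result we know is due to Smears and Vohral\'ik \cite{SmeVoh}.
They show that unweighted bounds with piecewise polynomial fluxes are not robust when the mesh is too coarse for the reaction term.
That obstruction comes from the finite element space.
We are not aware of an earlier lower bound on the rank of the flux that is superpolynomial in $d$.

In this paper we answer the question in the negative and quantify the failure.
Let $\Lambda=\max\kappa/\min\kappa$ be the \emph{contrast}.
All our results concern piecewise constant $\kappa$ and piecewise multilinear $f$.

First, Theorem~\ref{th:curse} gives, for $d\equiv8\pmod{12}$, an explicit problem with data of rank at most $d^2$ and contrast $\mathcal{O}(\varepsilon^{-1}d\sqrt{\ln d})$.
On a Cartesian grid that is coarse in one direction, the primal linear system has an exact solution of rank one, and the exact solution of the complementary system certifies the relative error $\varepsilon$.
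Yet no flux of TT rank up to $\varepsilon^22^{d/6}/\operatorname{poly}(d)$, however discretized, certifies a relative error below $100\,\%$.
Theorem~\ref{th:order} gives a variant that resists every ordering of the variables and every binary dimension tree.

Second, let $\kappa^2$ have TT rank at most $R$, and let $f$ and $u_h$ have TT ranks at most $R_0$.
Theorem~\ref{th:sharp} shows that restricting the flux to rank $R_0R^m$ increases the error bound by a factor of exact worst-case order $1+\Lambda/m$.
Here $m\ge3$, $\Lambda\le R^m$, and $R$ is large compared with $m^4$ and with a squared logarithm of the discretization parameters.
In this range, the worst-case loss decreases only as the reciprocal of the logarithm of the additional rank.

The lower bounds use ideas from complexity theory.
A good flux in our example is an approximate Nullstellensatz certificate for two subset-sum equations without a common solution.
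Exact certificates for subset-sum equations are known to need high degree \cite{IPS}.
For suitable variants they also need large read-once oblivious branching programs, that is, large TT ranks, in every variable order \cite{FSTW}; see also \cite{PitRob,HLT}.
We pass from degree to rank as in the pattern matrix and block composition methods \cite{She,ShiZhu}, and we use the symmetrization of Minsky and Papert \cite{MinPap}.
Our contribution is a problem \eqref{eq:modpro} in which this obstruction arises, and a mean square estimate precise enough to match the upper bound.
The upper bound itself combines classical tools, namely exponential sums and a Chebyshev iteration.

The paper proceeds as follows.
Section~\ref{se:bound} recalls the error bound.
Section~\ref{se:upper} constructs low-rank fluxes.
Section~\ref{se:lower} introduces the reaction coefficient and proves the basic lower bound.
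Section~\ref{se:examples} derives the three theorems announced above, and Section~\ref{se:concl} discusses their scope.

\section{Guaranteed error bound and tensor ranks}
\label{se:bound}

Consider a Cartesian grid in $\Omega$ with shortest edge $h_{\min}$.
Let $Q_h$ be the space of possibly discontinuous functions that are linear in each variable on every element, and let $V_h=Q_h\cap H^1_0(\Omega)$.
The Raviart--Thomas space $\bWh\subset\Hdiv$ of \cite{DolVej} consists of fields whose $k$-th component is continuous and piecewise quadratic in $x_k$, and piecewise linear in the other variables.
Thus $\ddiv\bWh\subset Q_h$.
Throughout the paper we assume that
\begin{equation}
\label{eq:ass}
\kappa>0\text{ is constant on each element},\qquad f\in Q_h,\qquad u_h\in V_h.
\end{equation}

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm in $L^2$, and $\trinorm{v}^2=\norm{\bnabla v}^2+\norm{\kappa v}^2$.
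Under \eqref{eq:ass} the oscillation terms vanish, and the estimator of \cite{DolVej} without a shift is
\begin{equation}
\label{eq:eta}
\eta^2(u_h,\btau)=\norm{\btau-\bnabla u_h}^2+\norm{\kappa^{-1}(f-\kappa^2u_h+\ddiv\btau)}^2 .
\end{equation}
Inserting $f=\kappa^2u-\Delta u$ and integrating by parts gives the classical identity
\begin{equation}
\label{eq:hyper}
\eta^2(u_h,\btau)=\trinorm{u-u_h}^2+\norm{\btau-\bnabla u}^2+\norm{\kappa^{-1}\ddiv(\btau-\bnabla u)}^2 .
\end{equation}
Hence $\trinorm{u-u_h}\le\eta(u_h,\btau)$ for all $\btau\in\Hdiv$.
The \emph{complementary solution} $\btau_h$ is the minimizer of \eqref{eq:eta} over $\bWh$, with no restriction on the rank.

The general bound of \cite[Theorem 2.1]{DolVej} contains a shift $\kappa_0\ge0$ and the Poincar\'e constant $\CP$, which equals $1/(\pi\sqrt d)$ for the unit cube. It reads
$$
E_{\kappa_0}(u_h,\btau)=\left(\norm{\btau-\bnabla u_h}^2+\delta^2\right)^{1/2}+\kappa_0\CP\delta,
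\qquad
\delta=\norm{\frac{f-\kappa^2u_h+\ddiv\btau}{\kappa+\kappa_0}} .
$$
We have $E_{\kappa_0}^2\ge\norm{\btau-\bnabla u_h}^2+(1+\kappa_0\CP)^2\delta^2$. Moreover, $(1+\kappa_0\CP)/(\kappa+\kappa_0)\ge1/\kappa$ whenever $\kappa\CP\ge1$. Therefore
\begin{equation}
\label{eq:shift}
E_{\kappa_0}(u_h,\btau)\ge\eta(u_h,\btau)\quad\text{for all }\kappa_0\ge0,\qquad\text{provided }\CP\min\kappa\ge1 .
\end{equation}
This condition holds in all our examples, so the shift cannot help there.

For a set $I$ of variables and $q\in L^2(\Omega)$, let $\rank_Iq$ be the least number of terms in a representation $q=\sum_i\alpha_i(x_I)\beta_i(x_{I^c})$ with square integrable factors.
The \emph{TT rank} is the maximum of $\rank_Iq$ over $I=\{1,\dots,k\}$, $k<d$, see \cite{Ose}.
The \emph{canonical rank} is the least number of products of univariate functions that sum to $q$; it bounds every $\rank_Iq$.
The rank of a vector field is the largest rank of its components.
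In particular, a flux stored in the block TT format of \cite{DolVej} with ranks at most $r$ has TT rank at most $r$.
Note that
\begin{equation}
\label{eq:divrank}
\rank_I(\ddiv\btau)\le d\,\rank_I\btau\qquad\forall\btau\in\Hdiv .
\end{equation}
Indeed, for smooth compactly supported $\alpha(x_I)$ and $\beta(x_{I^c})$, the expression $(\ddiv\btau,\alpha\beta)=-\sum_k(\tau_k,\partial_k(\alpha\beta))$ is a sum of $d$ bilinear forms of rank at most $\rank_I\btau$, and such $\alpha$, $\beta$ are dense.

Finally, for a given $g\in Q_h$ we use the functional
\begin{equation}
\label{eq:J}
J(\bsigma)=\norm{\bsigma}^2+\norm{\kappa^{-1}(g+\ddiv\bsigma)}^2,\qquad\bsigma\in\Hdiv .
\end{equation}

\section{Low-rank flux reconstruction}
\label{se:upper}

We first establish what fluxes of limited rank can always achieve.
The dimension and the grid enter only through
\begin{equation}
\label{eq:L}
L=\ln^2(8X),\qquad X=1+\frac{60\,d}{h_{\min}^2\min\kappa^2}.
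\end{equation}

We need two known tools.
By Braess and Hackbusch \cite{BraHac}, for every $\ell\ge1$ the function $1/x$ can be approximated on $[1,X]$ by a sum of $\ell$ exponentials with uniform error at most $16\exp(-\pi^2\ell/\ln(8X))$.
The choice $\ell=\lceil\pi^{-2}\ln(8X)\ln(32X^2)\rceil\le L$ makes the error at most $1/(2X^2)$.
Thus there is a sum $G$ of at most $L$ exponentials with
\begin{equation}
\label{eq:G}
|1-xG(x)|\le\frac1{2x}\qquad\text{for }1\le x\le X .
\end{equation}
Further, the formula $p_j(\sin^2\alpha)=\sin((2j+1)\alpha)/((2j+1)\sin\alpha)$ defines a polynomial $p_j$ of degree $j$, familiar from Chebyshev smoothers in multigrid \cite{Lot}. It satisfies
\begin{equation}
\label{eq:cheb}
p_j(0)=1,\qquad |p_j(x)|\le1,\qquad x\,p_j^2(x)\le(2j+1)^{-2}\qquad\text{for }0\le x\le1 .
\end{equation}

\begin{theorem}
\label{th:upper}
Assume \eqref{eq:ass}. Let $\kappa^2$ have TT rank at most $R$, and let $f$ and $u_h$ have TT ranks at most $R_0$.
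For every integer $j\ge0$ there is $\btau\in\bWh$ of TT rank at most $R_0(9LR)^{j+1}$ such that
$$
\eta(u_h,\btau)\le\left(2+\frac{5\Lambda}{2j+1}\right)\eta(u_h,\btau_h).
$$
\end{theorem}

\begin{proof}
Let $\btau_0$ be the $L^2$-orthogonal projection of $\bnabla u_h$ onto $\bWh$, and put $g=f-\kappa^2u_h+\ddiv\btau_0$. Then
$$
\eta^2(u_h,\btau_0+\bsigma)=\norm{\btau_0-\bnabla u_h}^2+J(\bsigma)\qquad\forall\bsigma\in\bWh .
$$
Hence it suffices to minimize $J^{1/2}$ up to the stated factor.

Let $D=\ddiv:\bWh\to Q_h$, let $D^*$ be its $L^2$ adjoint, and let $a=\min\kappa^2$. On $Q_h$ define
$$
\cL=DD^*,\qquad\cA=\cL+\kappa^2,\qquad\cB=\cL+a,\qquad\cP=a^{-1}G(\cB/a).
$$
Each component of $D^*$ acts in one variable only, so $\cL$ is a Kronecker sum of $d$ univariate operators.
A quadratic polynomial $v$ on an interval of length $h$ satisfies $\norm{v'}^2\le60h^{-2}\norm{v}^2$, so the spectrum of $\cB/a$ lies in $[1,X]$.
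Consequently, $\cP$ is a sum of at most $L$ Kronecker products, and $\frac12\cB^{-1}\le\cP\le\frac32\cB^{-1}$.
Since $\cA\le\Lambda^2\cB$, the spectrum of $\cP\cA$ lies in $(0,\beta]$ with $\beta=\frac32\Lambda^2$.
The operator $\cP\cA$ is self-adjoint in the inner product $(\cA\cdot,\cdot)$, whose norm we denote by $\norm{\cdot}_\cA$.

Let $q_*=\cA^{-1}g$. For all $\bsigma\in\bWh$,
$$
\norm{q_*}_\cA^2=(g+D\bsigma,q_*)-(\bsigma,D^*q_*)\le J(\bsigma)^{1/2}\norm{q_*}_\cA .
$$
Therefore $\norm{q_*}_\cA^2\le\min_{\bWh}J$.
Put $q=q_*-p_j(\cP\cA/\beta)q_*$ and $e=g-\cA q=\cA p_j(\cP\cA/\beta)q_*$. By \eqref{eq:cheb},
\begin{equation}
\label{eq:iter}
\norm{q}_\cA\le2\norm{q_*}_\cA,\qquad
(\cB^{-1}e,e)\le2(\cP e,e)\le\frac{3\Lambda^2}{(2j+1)^2}\norm{q_*}_\cA^2 .
\end{equation}

We choose $\bsigma=-D^*(q+\cP e)$. Then $g+D\bsigma=\kappa^2q+(e-\cL\cP e)$, and the triangle inequality yields
$$
J(\bsigma)^{1/2}\le\norm{q}_\cA+\left(\norm{D^*\cP e}^2+a^{-1}\norm{e-\cL\cP e}^2\right)^{1/2}.
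$$
The bracket is a quadratic form in $e$ that is diagonal in an eigenbasis of $\cB$.
By \eqref{eq:G}, its entry for the eigenvalue $ax$ is
$$
\frac{(x-1)G^2(x)+\bigl(1-xG(x)+G(x)\bigr)^2}{a}\le\frac1a\left(\frac9{4x}+\frac4{x^2}\right)\le\frac{25}{4ax}.
$$
So the bracket is at most $\frac{25}4(\cB^{-1}e,e)$, and \eqref{eq:iter} gives the asserted factor for $\btau=\btau_0+\bsigma$.

It remains to count ranks.
Each component of $\btau_0$ is obtained from $u_h$ by an operator acting in one variable, and $\ddiv\btau_0$ by a Kronecker sum.
Their TT ranks are thus at most $R_0$ and $2R_0$, and $g$ has TT rank at most $(R+3)R_0$.
The operators $\cA$ and $\cP$ multiply TT ranks by at most $R+2$ and $L$.
Since $p_j(0)=1$, the function $q+\cP e$ is a polynomial of degree at most $j$ in $\cP\cA$ applied to $\cP g$.
Hence $\btau$ has TT rank at most
$R_0+2(L(R+2))^jL(R+3)R_0\le R_0(9LR)^{j+1}$.
\end{proof}

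Note that $j=0$ already gives a loss of order at most $\Lambda$, while a bounded loss costs a rank exponential in $\Lambda$.
We shall see that both features are unavoidable.

\section{Lower bound for low-rank fluxes}
\label{se:lower}

\subsection{The reaction coefficient}
\label{se:coef}

Let $n$ be odd and let $\Omega=(0,1)^d$, where $d=N+2n+2$.
The variables consist of two special ones, $y$ and $z$, of $2n$ \emph{sign variables}, and of $N$ \emph{vertex variables}.
The \emph{digit} of a sign or vertex variable is $0$ if the variable is below $1/2$, and $1$ otherwise.
Let $\xi_i=\pm1$ be $-1$ raised to the digit of the $i$-th sign variable, and let $b_p$ be the digit of the $p$-th vertex variable.

Take a simple graph on the vertex variables and split its edges into classes $\Gamma_1,\dots,\Gamma_{2n}$, some of which may be empty. Define
$$
a_i=\xi_i\prod_{\{p,p'\}\in\Gamma_i}(-1)^{b_pb_{p'}},\qquad
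S=\sum_{i=1}^na_i,\qquad T=\sum_{i=n+1}^{2n}a_i .
$$
Both $S$ and $T$ take values in $\mathcal{N}=\{-n,-n+2,\dots,n\}$, which does not contain zero.
Given $K>0$, put $\lambda=48d$ and let $1/h$ be the least multiple of $4$ not smaller than $(\lambda+4n^2K^2)^{1/2}$.
The reaction coefficient is
\begin{equation}
\label{eq:kappa}
\kappa^2=\lambda+K^2\bigl(S+s(z)T\bigr)^2,\qquad s(z)=(-1)^{\lfloor z/h\rfloor}.
\end{equation}
The grid has two equal intervals in the direction $y$ and step $h$ in all other directions.
Then $\kappa$ is constant on elements, the condition in \eqref{eq:shift} holds, and
\begin{equation}
\label{eq:contrast}
\min\kappa^2=\lambda,\qquad\Lambda^2=1+4n^2K^2/\lambda,\qquad 2nK\le1/h\le2\sqrt\lambda\,\Lambda .
\end{equation}
Since $(-1)^{b_pb_{p'}}=1-2b_pb_{p'}$, the canonical rank of $\kappa^2$ is at most
\begin{equation}
\label{eq:M}
M^2+1,\qquad\text{where }M=\sum_{i=1}^{2n}2^{|\Gamma_i|}.
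\end{equation}

The graph enters the lower bound only through the following property.

\begin{definition}
A set $I$ of variables is a \emph{$t$-cut} if the following holds for every $A\subset\{1,\dots,2n\}$ with $|A|>n$.
The adjacency matrix of the edges in $\bigcup_{i\in A}\Gamma_i$, restricted to rows in $I$ and columns outside $I$, has rank at least $t$ over the field $\mathbb{F}_2$.
\end{definition}

The basic instance is the \emph{matching with parameter $k$}.
It has $N=4nk$ vertices and $2nk$ disjoint edges, $k$ in each class.
We order the variables so that an initial segment $I$ contains exactly one endpoint of each edge.
This segment is a $k(n+1)$-cut, and $M=2n2^k$.

Next we define the source.
Let $\varphi$ be the piecewise linear function with values $0,\sqrt3,0,\sqrt3,0$ at $0,\frac14,\frac12,\frac34,1$.
It satisfies $\int_0^1\varphi^2=1$, $\int_0^1\varphi=\sqrt3/2$, and $(\varphi')^2=48$.
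Let $w$ be the product of $\varphi(x_k)$ over all variables except $y$.
Put $\psi(y)=\operatorname{sign}(\frac12-y)$ and $\theta(y)=\psi(y)\varphi(y)$.
In this section, $J$ is the functional \eqref{eq:J} with
\begin{equation}
\label{eq:g}
g=F(S)\,\psi\,w\in Q_h,
\end{equation}
where $F$ is a polynomial of degree at most $n$ with $F(0)=1$.

We denote by $\EE$ the mean with respect to the product probability measure $\theta^2w^2\,\mathrm{d}x$.
For integrands independent of $y$, the weight $\theta^2$ can be replaced by any other probability density in $y$, such as $\psi^2$.
Under this measure the digits are independent and uniformly distributed.
Owing to the factors $\xi_i$, the same is true of the signs $a_1,\dots,a_{2n}$.
Thus $S$, $T$, and $z$ are independent, and $S$ and $T$ attain each $j\in\mathcal{N}$ with probability
$$
\omega_j=2^{-n}\binom{n}{(n-j)/2}\le n^{-1/2}.
$$
There are $i$ pairs of positive odd integers with sum $2i$, and the sum of $j^{-2}$ over all odd integers is $\pi^2/4$. Hence
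\begin{equation}
\label{eq:moments}
\EE\,(|S|+|T|)^{-2}\le\frac4n\sum_{i=1}^n\frac{i}{(2i)^2}\le\frac{1+\ln n}{n},\qquad
\EE\,S^{-2}=\EE\,T^{-2}\le\frac{\pi^2}{4\sqrt n}.
\end{equation}

\subsection{A flux of unrestricted rank}

The numbers $S+T$ and $S-T$ never vanish together.
So, of any two adjacent layers in the direction $z$, at least one has a strong reaction.
A flux can move the source into that layer at a small cost, provided it depends on the sign of $ST$.

\begin{lemma}
\label{le:good}
There is $\bsigma\in\bWh$ with
$J(\bsigma)\le16K^{-2}\,\EE\left[F^2(S)\,(|S|+|T|)^{-2}\right]$.
\end{lemma}

\begin{proof}
Write $w=\varphi(z)\widehat w$, and put $\nu=\operatorname{sign}(ST)$ and $\Phi(z)=\int_0^zs\varphi$.
Let $\bsigma$ have the $z$-component $\nu F(S)\psi\,\widehat w\,\Phi(z)$ and no other nonzero component.
Since $\Phi$ is continuous and piecewise quadratic, $\bsigma\in\bWh$.

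We have $g+\ddiv\bsigma=(1+\nu s)g$.
This function vanishes where $s=-\nu$. Elsewhere it equals $2g$, and there $\kappa\ge K(|S|+|T|)$. Thus
$$
\norm{\kappa^{-1}(g+\ddiv\bsigma)}^2\le4K^{-2}\,\EE\left[F^2(S)(|S|+|T|)^{-2}\right].
$$
The function $s$ has a primitive bounded by $h/2$. Integration by parts and $\varphi(0)=\varphi(1)=0$ give
$$
|\Phi(z)|\le\frac h2\left(\varphi(z)+\int_0^z|\varphi'|\right)\le\frac h2\int_0^1|\varphi'|=2\sqrt3\,h .
$$
Hence $\norm{\bsigma}^2\le12h^2\,\EE F^2(S)$. The inequality $1/h\ge2nK\ge K(|S|+|T|)$ finishes the proof.
\end{proof}

\subsection{Two signed densities with equal moments}

The lines $S+T=0$ and $S-T=0$ meet at the origin, which $(S,T)$ never attains.
Nevertheless, the value of a polynomial of degree at most $n$ at the origin can be recovered by interpolation along either line.
Let $\ell_j$, $j\in\mathcal{N}$, be the Lagrange weights for which $\sum_j\ell_jP(j)=P(0)$ whenever $\deg P\le n$. Define
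$$
\rho_\pm=\begin{cases}\ell_S/\omega_S^2&\text{if }S\pm T=0,\\0&\text{otherwise.}\end{cases}
$$
For $A\subset\{1,\dots,2n\}$ we write $a_A=\prod_{i\in A}a_i$, and similarly $\xi_A$.

\begin{lemma}
\label{le:dens}
We have $\EE[\rho_+F(S)]=1$ and $\gamma^2:=\EE\rho_+^2=\EE\rho_-^2\le\pi^2n/4$. Moreover,
\begin{equation}
\label{eq:high}
\rho_+-\rho_-=\sum_{|A|>n}c_Aa_A\qquad\text{with}\qquad\sum_{|A|>n}c_A^2=2\gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
The event $S=j$, $T=\mp j$ has probability $\omega_j^2$.
Hence every bivariate polynomial $P$ of total degree at most $n$ satisfies
\begin{equation}
\label{eq:interp}
\EE[\rho_\pm P(S,T)]=\sum_{j\in\mathcal{N}}\ell_jP(j,\mp j)=P(0,0).
\end{equation}
This gives the first claim. For $j=n-2i$, the Lagrange formula yields
$$
|\ell_j|=\prod_{j'\in\mathcal{N}\setminus\{j\}}\frac{|j'|}{|j-j'|}
=\frac{(n!!)^2}{|j|\,2^n\,i!\,(n-i)!}
=\frac{n!!}{(n-1)!!}\,\frac{\omega_j}{|j|}.
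$$
Induction over odd $n$, using $n(n+2)\le(n+1)^2$, shows that $(n!!/(n-1)!!)^2\le n$. Therefore
$$
\EE\rho_\pm^2=\sum_{j\in\mathcal{N}}\frac{\ell_j^2}{\omega_j^2}\le n\sum_{j\in\mathcal{N}}j^{-2}\le\frac{\pi^2n}4 .
$$

The conditional mean of $a_A$ given $(S,T)$ is a polynomial in $(S,T)$ of total degree at most $|A|$.
To see this, expand $a_A$ in the indicators $(1-a_i)/2$.
If exactly $v=(n-S)/2$ of the first $n$ indicators equal one, then a product of $l$ distinct ones among them has conditional mean
$$
\frac{v(v-1)\cdots(v-l+1)}{n(n-1)\cdots(n-l+1)},
$$
which has degree $l$ in $S$. The same holds independently for the last $n$ indicators.
By \eqref{eq:interp}, it follows that $\EE[(\rho_+-\rho_-)a_A]=0$ for $|A|\le n$.
The products $a_A$ form an orthonormal basis of the functions of $a_1,\dots,a_{2n}$, and $\rho_+\rho_-=0$. This proves \eqref{eq:high}.
\end{proof}

\subsection{From high degree to high rank}

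Let $\chi(z)$ be the indicator of $\{s=-1\}$ and put $H=\chi\,(\rho_+-\rho_-)\,\theta w$.
Property \eqref{eq:high} makes $H$ almost orthogonal to all functions of low rank.

\begin{lemma}
\label{le:corr}
If $I$ is a $t$-cut, then every $q\in L^2(\Omega)$ with finite $\rank_Iq$ satisfies
$$
|(q,H)|\le\left(2^{1-t}\rank_Iq\right)^{1/2}\gamma\norm{q}.
$$
\end{lemma}

\begin{proof}
The singular values of $q$ with respect to $I$ sum to at most $(\rank_Iq)^{1/2}\norm{q}$.
Hence it suffices to treat a product of a function of $x_I$ and a function of $x_{I^c}$, both of norm one.
The function $\theta w$ is a product of normalized univariate factors that are nonzero almost everywhere.
So we can write $\chi q/(\theta w)=\alpha(x_I)\beta(x_{I^c})$ with $\EE\alpha^2\le1$ and $\EE\beta^2\le1$, and then
$$
(q,H)=\EE[(\rho_+-\rho_-)\alpha\beta].
$$
By independence, we may replace $\alpha$ and $\beta$ by their conditional means given the digits in $I$ and in $I^c$, respectively. This does not increase their norms.

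Expand $\alpha=\sum_{A'}\alpha_{A'}\xi_{A'}$ and $\beta=\sum_{A''}\beta_{A''}\xi_{A''}$.
Here $A'$ and $A''$ range over the sets of indices of sign variables in $I$ and in $I^c$.
The coefficients depend only on the vertex digits $b'$ in $I$ and $b''$ in $I^c$, respectively.
Each $A$ splits uniquely as $A'\cup A''$, and averaging over $\xi$ gives
$$
\EE[a_A\alpha\beta]=\EE\Bigl[\alpha_{A'}\beta_{A''}\prod_{i\in A}\prod_{\{p,p'\}\in\Gamma_i}(-1)^{b_pb_{p'}}\Bigr].
$$
Edges within $I$ or within $I^c$ contribute signs that can be absorbed into $\alpha_{A'}$ and $\beta_{A''}$.
The other edges contribute the kernel $(-1)^{b'\cdot Bb''}$, where $B$ has rank $t'\ge t$ over $\mathbb{F}_2$ if $|A|>n$.
Invertible linear changes of $b'$ and $b''$ turn this kernel into $\prod_{i\le t'}(-1)^{b_i'b_i''}$.
Its operator norm with respect to the uniform probability measures is $2^{-t'/2}$ (Lindsey's lemma).
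Consequently, by the Cauchy--Schwarz inequality and Parseval's identity,
$$
|(q,H)|\le2^{-t/2}\sum_{|A|>n}|c_A|\left(\EE\alpha_{A'}^2\,\EE\beta_{A''}^2\right)^{1/2}
\le2^{-t/2}\Bigl(\sum_{|A|>n}c_A^2\Bigr)^{1/2}=2^{(1-t)/2}\gamma .
$$
\end{proof}

We can now prove the basic lower bound. Unlike the estimate of Lemma~\ref{le:good}, it does not decrease with $K$.

\begin{theorem}
\label{th:lower}
Let $\kappa$ and $g$ be given by \eqref{eq:kappa} and \eqref{eq:g}, and let $I$ be a $t$-cut.
If $\bsigma\in\Hdiv$ satisfies $\rank_I(g+\ddiv\bsigma)\le2^{t-1}\Lambda^{-2}$, then
$$
J(\bsigma)\ge\frac1{17\lambda n}.
$$
\end{theorem}

\begin{proof}
Put $q=g+\ddiv\bsigma$ and $v=\rho_+\theta w$.
On each of the $2^d$ subcubes of side $1/2$, the function $v$ is a constant multiple of $\prod_{k=1}^d\varphi(x_k)$.
This product vanishes on the boundary of the subcube and has Rayleigh quotient $48d=\lambda$ there.
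Hence $v\in H^1_0(\Omega)$ and $\norm{\bnabla v}=\sqrt\lambda\,\gamma$.

The function $v-H$ equals $\rho_+\theta w$ where $s=1$, and $\rho_-\theta w$ where $s=-1$.
It therefore vanishes unless $S+sT=0$, that is, unless $\kappa^2=\lambda$.
Thus $\norm{\kappa(v-H)}=\sqrt\lambda\,\gamma$.
Further, $\norm{q}\le\sqrt\lambda\,\Lambda\norm{\kappa^{-1}q}$. Lemma~\ref{le:corr} and the rank assumption then give
$|(q,H)|\le\sqrt\lambda\,\gamma\norm{\kappa^{-1}q}$.

By Lemma~\ref{le:dens}, $(g,v)=\EE[\rho_+F(S)]\int_0^1\psi\theta=\sqrt3/2$. The divergence theorem now yields
\begin{align*}
\frac{\sqrt3}2&=(\bsigma,\bnabla v)+(q,v-H)+(q,H)\\
&\le\sqrt\lambda\,\gamma\left(\norm{\bsigma}+2\norm{\kappa^{-1}q}\right)
\le\sqrt{5\lambda}\,\gamma\,J(\bsigma)^{1/2}.
\end{align*}
The claim follows from $\gamma^2\le\pi^2n/4$ and $5\pi^2/3<17$.
\end{proof}

\section{Examples}
\label{se:examples}

\subsection{Finite element solution of rank one}

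By the \emph{finite element solution} we mean the Galerkin approximation of \eqref{eq:modpro} in $V_h$, computed without any truncation.

\begin{theorem}
\label{th:curse}
Let $d=6n+2$ with $n$ odd, and let $0<\varepsilon\le1$.
There are a Cartesian grid in $(0,1)^d$, with at most $500\,\varepsilon^{-1}d^{3/2}\sqrt{\ln d}$ intervals in each direction, and data satisfying \eqref{eq:ass} with the following properties.
\begin{enumerate}
\item The canonical ranks of $\kappa^2$ and $f$ are at most $d^2$, and $\Lambda\le35\,\varepsilon^{-1}d\sqrt{\ln d}$.
\item The finite element solution $u_h$ has rank one, and
$$
\trinorm{u-u_h}\le\eta(u_h,\btau_h)\le\varepsilon\trinorm{u}.
$$
\item If $1\le r\le\varepsilon^22^{d/6}/(5000\,d^3\ln d)$ and $\btau\in\Hdiv$ has TT rank at most $r$, then
\begin{equation}
\label{eq:fail}
E_{\kappa_0}(v_h,\btau)\ge\eta(v_h,\btau)>\trinorm{u}\qquad\text{for all }v_h\in V_h\text{ and all }\kappa_0\ge0 .
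\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use the coefficient and grid of Section~\ref{se:coef} with the matching with parameter $k=1$, with $F=1$, and with
$$
K=102\,\varepsilon^{-1}\sqrt{\lambda(1+\ln n)} .
$$
By \eqref{eq:contrast}, $\Lambda\le205\,\varepsilon^{-1}n\sqrt{1+\ln n}$. This gives the stated bounds on $\Lambda$ and on $1/h$.

Let $\zeta(y)$ be the hat function with value $\sqrt3$ at $y=1/2$, and set $u_h=\zeta w\in V_h$ and $U=\trinorm{u_h}$.
Then $\norm{\bnabla u_h}^2\le\lambda$ and $U^2\ge\EE\kappa^2=\lambda+2nK^2$. In particular, $U\ge\sqrt\lambda$ and $U\ge K$.

Let $B_k(x_k)$ be the piecewise quadratic function that vanishes at the grid nodes and has mean one on each grid interval.
Define $\btau_1\in\bWh$ by its components $B_k\,\partial_ku_h$, which have rank one.
For $v_h\in V_h$, the derivative $\partial_kv_h$ does not depend on $x_k$ within an element. Also, $(B_k-1)^2$ has mean $1/5$ on each interval. Hence
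$$
(\btau_1-\bnabla u_h,\bnabla v_h)=0\quad\forall v_h\in V_h,\qquad\norm{\btau_1-\bnabla u_h}\le\sqrt\lambda .
$$
We choose the right-hand side
$$
f=\kappa^2u_h-\ddiv\btau_1+\mu g,\qquad g=\psi w,\qquad\mu=3\sqrt{17\lambda n}\,U .
$$
By \eqref{eq:M}, both $\kappa^2$ and $f$ have canonical rank at most $16n^2+d+2\le d^2$.
Every $v_h\in V_h$ depends on $y$ only through the factor $\zeta$, which is orthogonal to $\psi$.
So $(g,v_h)=0$, and $u_h$ is the finite element solution.

For every $\bsigma\in\Hdiv$, definition \eqref{eq:eta} and the triangle inequality give
\begin{equation}
\label{eq:compare}
\left|\eta(u_h,\btau_1+\mu\bsigma)-\mu J(\bsigma)^{1/2}\right|\le\sqrt\lambda .
\end{equation}
Taking the flux of Lemma~\ref{le:good} and using \eqref{eq:moments} and $U\ge K$, we obtain
$$
\eta(u_h,\btau_h)\le\sqrt\lambda+\frac{4\mu}K\sqrt{\frac{1+\ln n}n}
\le(1+12\sqrt{17})\frac{\sqrt{\lambda(1+\ln n)}}K\,U\le\frac{\varepsilon U}2 .
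$$
Thus $\trinorm{u-u_h}\le U/2$ and $U/2\le\trinorm{u}\le3U/2$. The second assertion follows.

Now let $\btau$ be as in the third assertion and put $\bsigma=(\btau-\btau_1)/\mu$.
The matching provides an initial segment $I$ that is a $t$-cut with $t=n+1$.
By \eqref{eq:divrank}, $\rank_I(g+\ddiv\bsigma)\le1+d(r+1)\le3dr$.
The bounds on $r$ and $\Lambda$, together with $3\cdot35^2\cdot2^{1/3}<5000$, imply
\begin{equation}
\label{eq:rankcond}
3dr\le2^{t-1}\Lambda^{-2}.
\end{equation}
Theorem~\ref{th:lower} and \eqref{eq:compare} yield $\eta(u_h,\btau)\ge3U-\sqrt\lambda\ge2U$.
Finally, identity \eqref{eq:hyper} shows that every $v_h\in V_h$ satisfies
$$
\eta^2(v_h,\btau)\ge\eta^2(u_h,\btau)-\trinorm{u-u_h}^2\ge\tfrac{15}4U^2>\trinorm{u}^2 .
$$
Together with \eqref{eq:shift}, this is \eqref{eq:fail}.
\end{proof}

In particular, all these fluxes have effectivity index above $1/\varepsilon$.
Since the untruncated $\btau_h$ certifies the accuracy $\varepsilon$, the failure is caused by the rank restriction.

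Note that the coarse direction $y$ serves only to make $u_h$ the exact Galerkin solution.
On any Cartesian refinement, for instance on the uniform grid with step $h$, the same data and the same $u_h$ still satisfy the inequalities in assertions 2 and 3.

Further note that the contrast cannot be reduced much.
Suppose that the ranks of $\kappa^2$, $f$, and $u_h$, as well as $L$, are polynomial in $d$.
Then Theorem~\ref{th:upper} with $j=\lceil\Lambda\rceil$ loses less than a factor $5$ with a flux of rank $\exp(\mathcal{O}(\Lambda\ln d))$.
Hence an exponential lower bound of the above kind with $\varepsilon\le1/5$ requires a contrast at least of order $d/\ln d$.

\subsection{Arbitrary ordering of the variables}

The proof of Theorem~\ref{th:curse} uses an ordering that separates the endpoints of the matching.
As is customary in lower bounds for branching programs, an expander graph removes this dependence.
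Recall that the hierarchical rank with respect to a binary dimension tree is the maximum of $\rank_I$ over the nodes $I$ of the tree.

\begin{theorem}
\label{th:order}
There are absolute constants $c,C,d_0>0$ such that, for all $d\ge d_0$ and $0<\varepsilon\le1$, there are a Cartesian grid in $(0,1)^d$ and data satisfying \eqref{eq:ass} with the following properties.
The canonical ranks of $\kappa^2$ and $f$ are at most $Cd^2$, the contrast is at most $C\varepsilon^{-1}d\sqrt{\ln d}$, and assertion 2 of Theorem~\ref{th:curse} holds.
Moreover, if $1\le r\le\varepsilon^22^{cd}$, then \eqref{eq:fail} holds for every $\btau\in\Hdiv$ that has TT rank at most $r$ in some ordering of the variables, or hierarchical rank at most $r$ for some binary dimension tree.
\end{theorem}

\begin{proof}
Let $n$ be the largest odd integer with $4n+2\le d$, and let $N=d-2n-2$. For large $d$ we have $2n\le N\le3n$.
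By Bollob\'as \cite{Bol}, for all large $N$ there is a simple $100$-regular graph on $N$ vertices in which every set $Y$ of at most $N/2$ vertices is joined to its complement by at least $36|Y|$ edges.
Call $Y$ \emph{balanced} if $N/3\le|Y|\le2N/3$. At least $12N$ edges leave each balanced set.

Assign the $50N$ edges independently and uniformly to the $2n$ classes.
Fix a balanced $Y$ and a set $A$ with $|A|>n$.
By Hoeffding's inequality, the probability that fewer than $3N$ edges leaving $Y$ belong to $\bigcup_{i\in A}\Gamma_i$ is at most $\mathrm{e}^{-3N/2}$.
There are at most $4^N$ pairs $(Y,A)$, and $4^N\mathrm{e}^{-3N/2}\to0$.
The expected value of $M$ in \eqref{eq:M} is $2n(1+\frac1{2n})^{50N}\le2n\mathrm{e}^{75}$.
By Markov's inequality, for large $d$ some assignment has $M\le4n\mathrm{e}^{75}$ and at least $3N$ such edges for all pairs $(Y,A)$. We fix this assignment.

Consider a matrix over $\mathbb{F}_2$ of rank $t'$ with at most $100$ nonzero entries in each row and column.
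Every nonzero row meets one of $t'$ basis columns, so the matrix has at most $10^4t'$ nonzero entries.
Hence every set $I$ whose vertex variables form a balanced set is a $t$-cut with $t=3\cdot10^{-4}N$.

Every ordering has such an initial segment.
Every binary dimension tree has such a node: descend from the root to the child with more vertex variables until at most $2N/3$ remain.
The proof of Theorem~\ref{th:curse} now applies with this graph and the same $K$, $u_h$, and formula for $f$.
The data have canonical rank at most $M^2+d+2$.
Since $N\ge d/2-1$, condition \eqref{eq:rankcond} holds with $c=10^{-4}$ for large $d$.
\end{proof}

\subsection{Optimal dependence on the contrast and the rank}

Finally, we show that Theorem~\ref{th:upper} is sharp.
For $\Lambda\ge1$ and integers $R$ and $m$, define the worst-case loss
$$
\mathcal{I}(\Lambda,R,m)=\sup\frac{\inf\{\eta(u_h,\btau):\btau\in\bWh\text{ has TT rank at most }R_0R^m\}}{\eta(u_h,\btau_h)} .
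$$
The supremum runs over all dimensions, boxes, grids, integers $R_0\ge1$, and data \eqref{eq:ass} with a nonzero denominator, subject to three restrictions.
The contrast is at most $\Lambda$.
The TT ranks of $f$ and $u_h$ are at most $R_0$.
The TT rank of $\kappa^2$ and the number $L$ in \eqref{eq:L} are at most $R$.

\begin{theorem}
\label{th:sharp}
There is an absolute constant $c>0$ such that, for $m\ge3$, $R\ge(256m)^4$, and $1\le\Lambda\le R^m$,
$$
c\left(1+\frac\Lambda m\right)\le\mathcal{I}(\Lambda,R,m)\le2+\frac{25\Lambda}m .
$$
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{th:upper} with $j=\lfloor m/3\rfloor-1$, and note that $9LR\le R^3$ and $2j+1\ge m/5$.

Since $\mathcal{I}\ge1$, we may assume $\Lambda\ge2$ in the lower bound.
Put $n=32m+1$ and $k=\lfloor\frac14\log_2R\rfloor\ge9$.
We use the matching with parameter $k$, so that $d=4nk+2n+2$, and we determine $K$ from $\Lambda$ by \eqref{eq:contrast}.
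The parameters satisfy
\begin{equation}
\label{eq:param}
2^{4k}\le R\le2^{5k},\qquad n\le4mk,\qquad4d\le2^{n+k},\qquad\Lambda^2\le2^{10mk}.
\end{equation}
By \eqref{eq:M}, the rank of $\kappa^2$ is at most $5n^2\cdot4^k\le\sqrt R\cdot\sqrt R=R$.
By \eqref{eq:contrast} and \eqref{eq:param}, we have $8X\le2^{11}d\Lambda^2\le2^{16mk}$, and hence $L\le(16m)^2k^2\le R$.

Choose $u_h=0$ and $f=g$, where $g$ is given by \eqref{eq:g} with $F(S)=p_{4m}(S^2/n^2)$. Then $\eta^2(u_h,\btau)=J(\btau)$.
The polynomial $F$ has degree $8m\le n$ and $F(0)=1$. By \eqref{eq:cheb},
$$
|F(S)|\le\frac{n}{(8m+1)|S|}\le\frac4{|S|}.
$$
Lemma~\ref{le:good} and \eqref{eq:moments} therefore give
\begin{equation}
\label{eq:denominator}
\eta^2(u_h,\btau_h)\le256K^{-2}\,\EE S^{-2}\,\EE T^{-2}\le\frac{16\pi^4}{nK^2}.
\end{equation}

The function $F(S)$ is a linear combination of at most $2^n$ products $a_A$ with $|A|\le8m$.
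Hence $f$ has canonical rank at most $R_0:=2^{n+8mk}$.
If $\btau$ has TT rank at most $R_0R^m$, then $g+\ddiv\btau$ has TT rank at most $2dR_0R^m$. By \eqref{eq:param},
$$
4dR_0R^m\Lambda^2\le2^{2n+k+23mk}\le2^{31mk+k}\le2^{k(n+1)} .
$$
So Theorem~\ref{th:lower} applies with $t=k(n+1)$. Combining it with \eqref{eq:denominator}, we obtain
$$
\frac{\eta^2(u_h,\btau)}{\eta^2(u_h,\btau_h)}\ge\frac{K^2}{272\pi^4\lambda}=\frac{\Lambda^2-1}{1088\pi^4n^2}.
$$
Since $\Lambda\ge2$ and $n\le33m$, the right-hand side is at least a constant multiple of $(\Lambda/m)^2$.
Together with $\mathcal{I}\ge1$, this proves the lower bound.
\end{proof}

Note that the last estimate holds for all fluxes in $\Hdiv$ of the given rank.
It also bounds their effectivity index from below, because $\eta(u_h,\btau_h)\ge\trinorm{u-u_h}$.
If we insist on a source of rank one, we can take $F=1$ and $R_0=1$ in the same proof.
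The first estimate in \eqref{eq:moments} then gives a loss of order at least $\Lambda/(m\sqrt{\ln m})$.

\section{Conclusions}
\label{se:concl}

Low ranks of the data and of the finite element solution do not imply that the complementary problem has a useful solution of low rank.
The polynomial cost observed in \cite{DolVej} therefore cannot extend to all low-rank reaction coefficients of polynomial size.
As long as the flux is stored in a TT or hierarchical format, no choice of solver, preconditioner, finite element space for the flux, or shift removes the obstruction.
In the range of Theorem~\ref{th:sharp}, the explicit reconstruction of Section~\ref{se:upper} has the smallest possible worst-case loss, up to a constant factor.

These results concern the bounds $\eta$ and $E_{\kappa_0}$, and they do not exclude guaranteed estimators of a different form.
The examples are asymptotic in $d$ and use discontinuous coefficients with long-range interactions, so they do not contradict the experiments in \cite{DolVej}.
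It would be interesting to know whether the same barrier occurs for polynomial potentials of fixed degree, and what the optimal trade-off is when the TT rank of $\kappa^2$ stays bounded while $m$ grows.

\begin{thebibliography}{99}

\bibitem{BacDah} M.~Bachmayr and W.~Dahmen. Adaptive near-optimal rank tensor approximation for high-dimensional operator equations. \emph{Found. Comput. Math.}, 15, 2015.

\bibitem{Bol} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9, 1988.

\bibitem{BraHac} D.~Braess and W.~Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. \emph{IMA J. Numer. Anal.}, 25, 2005. See also: On the efficient computation of high-dimensional integrals and the approximation by exponential sums. In \emph{Multiscale, Nonlinear and Adaptive Approximation}, Springer, 2009.

\bibitem{DolVej} S.~Dolgov and T.~Vejchodsk\'y. Guaranteed a posteriori error bounds for low rank tensor approximate solutions. \emph{IMA J. Numer. Anal.}, 41, 2021. arXiv:1905.08572.

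\bibitem{FSTW} M.~A. Forbes, A.~Shpilka, I.~Tzameret, and A.~Wigderson. Proof complexity lower bounds from algebraic circuit complexity. arXiv:1606.05050, 2016.

\bibitem{GMSU} P.~Gel{\ss}, S.~Matera, R.~Schneider, and A.~Uschmajew. On low-rank tensor train approximability for linear nearest neighbor systems. arXiv:2607.06453, 2026.

\bibitem{Gra} L.~Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. \emph{Computing}, 72, 2004.

\bibitem{HLT} T.~Hakoniemi, N.~Limaye, and I.~Tzameret. Hard CNF instances for ideal proof systems. arXiv:2605.04544, 2026.

\bibitem{IPS} R.~Impagliazzo, P.~Pudl\'ak, and J.~Sgall. Lower bounds for the polynomial calculus and the Gr\"obner basis algorithm. \emph{Comput. Complexity}, 8, 1999.

\bibitem{KreUsc} D.~Kressner and A.~Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. \emph{Linear Algebra Appl.}, 493, 2016.

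\bibitem{Lot} J.~Lottes. Optimal polynomial smoothers for multigrid V-cycles. \emph{Numer. Linear Algebra Appl.}, 30, 2023.

\bibitem{MinPap} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{Ose} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33, 2011.

\bibitem{PitRob} T.~Pitassi and R.~Robere. Lifting Nullstellensatz to monotone span programs over any field. In \emph{Proc. 50th ACM Symposium on Theory of Computing}, 2018.

\bibitem{PraSyn} W.~Prager and J.~L. Synge. Approximations in elasticity based on the concept of function space. \emph{Quart. Appl. Math.}, 5, 1947.

\bibitem{Rep} S.~Repin. \emph{A Posteriori Estimates for Partial Differential Equations}. De Gruyter, 2008.

\bibitem{She} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem{ShiZhu} Y.~Shi and Y.~Zhu. Quantum communication complexity of block-composed functions. \emph{Quantum Inf. Comput.}, 9, 2009.

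\bibitem{SmeVoh} I.~Smears and M.~Vohral\'ik. Simple and robust equilibrated flux a posteriori estimates for singularly perturbed reaction-diffusion problems. \emph{ESAIM Math. Model. Numer. Anal.}, 54, 2020. arXiv:1812.06678.

\bibitem{Vej} T.~Vejchodsk\'y. Complementarity based a posteriori error estimates and their properties. \emph{Math. Comput. Simulation}, 82, 2012.

\end{thebibliography}

\end{document}
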